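\documentclass[a4paper,onecolumn,11pt,unpublished]{quantumarticle}
\pdfoutput=1

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Ipre}{I_{\mathrm{pre}}}
\newcommand{\Ipost}{I_{\mathrm{post}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Classification of the Local Measurements for which Adaptivity Gives an Exponential Advantage}
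\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adaptive Pauli measurements learn certain structured states from exponentially fewer copies than any non-adaptive single-copy protocol, an advantage that has been attributed to measurement incompatibility. We determine exactly which local measurement devices have such an advantage. Let each of $n$ sites be measured with a POVM from a fixed compact set $\cA$. Call $\cA$ \emph{variance compatible} if one POVM can match the mean of every statistic of every member of $\cA$ without increasing its variance. If so, applying that POVM to every site matches the mean squared error of every adaptive protocol, on every state and with the same number of copies. If not, there is a family of separable matrix product operators that two rounds of measurements from $\cA$ learn from $O(1)$ copies in polynomial time, while non-adaptive protocols need $2^{\Omega(n)}$ copies even with arbitrary entangled measurements on each copy. A parallel criterion decides the comparison with non-adaptive use of $\cA$ itself. For Pauli measurements of visibility $\lambda$, the advantage over non-adaptive use of the same device survives for every $\lambda>0$, and the advantage over all non-adaptive single-copy protocols survives exactly when $\lambda>1/\sqrt3$. Incompatibility turns out to be necessary but not sufficient, already for three measurements on a qubit.
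\end{abstract}

\maketitle

\section{Introduction}
\subsection{Overview}

The value of adaptivity in quantum state tomography depends on the states, on the loss, and on the measurements that the device can perform. Goldar, Qin, Zhu, Gong, and Wakin~\cite{Goldar1} constructed a prefix/tree family that adaptive Pauli basis measurements learn from polynomially many copies and that non-adaptive ones learn only from exponentially many. In a sequel~\cite{Goldar2} they obtained an exponential separation against arbitrary non-adaptive single-copy measurements, and they identified measurement incompatibility as the responsible resource.

Both results concern one device, the ideal Pauli measurement. Both also place the decisive information in a Pauli string of weight $\Omega(n)$, whose expectation is exponentially damped by any constant rate of readout error. This leaves a basic question open: given a description of what a device can measure on one site, can adaptivity make that device exponentially more powerful?

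We answer this question for every device. The answer is decided on a single site, by a condition on first and second moments. When the condition holds, one fixed measurement is as good as every adaptive protocol. When it fails, by however little, there is a family of states on which a constant number of adaptively measured copies does the work of exponentially many non-adaptively measured ones.

The condition is strictly weaker than joint measurability. For example, three coplanar spin measurements at angles of $120^\circ$ become incompatible at visibility $2/3$, but they outperform all non-adaptive single-copy protocols exponentially only above visibility $1/\sqrt2$. For the set of all depolarized bases in dimension $d$, the two thresholds are asymptotically $(\log d)/d$ and $1/\sqrt d$.

\subsection{Related Work}

For unstructured states and unrestricted single-copy measurements, Chen et al.~\cite{Chen} showed that adaptivity does not improve the rate in trace distance but does improve it in infidelity. Aasen and G\"arttner~\cite{Aasen} showed that readout noise can remove the asymptotic improvement in infidelity. Polynomial advantages are known for testing~\cite{Fawzi} and for stabilizer learning~\cite{Bittel}, and feed-forward within a copy gives an exponential advantage for certification~\cite{GHO}.

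The closest works are~\cite{Goldar1,Goldar2}. The second uses $O(\log n)$ adaptive copies against $2^{\Omega(n)}$ non-adaptive ones, on a family of constant bond dimension, and shows that commuting families admit no such separation. We borrow its division of the system into a marker register and a signal register. Our families have polynomial bond dimension, but they need only $O(1)$ copies and exist for every device that admits a separation at all.

A second line of work concerns state discrimination with post-measurement information~\cite{BWW}. Every incompatible set of measurements has a strict advantage in some game of this kind~\cite{CHT,SSC}. Our results determine when a single-site advantage can be amplified into an exponential gap in copy complexity.

The order on measurements that we use is the less-noisy order of K\"orner and Marton~\cite{KM}. For classical channels, its descriptions by concavity and by $\chi^2$ divergence are due to van Dijk~\cite{vanDijk} and to Makur and Polyanskiy~\cite{MP}, and its tensorization is known~\cite{PW}. Entropic orders on POVMs are studied in~\cite{TSS}. Zhu~\cite{Zhu} derived a sufficient condition for incompatibility from Fisher information and the Gill--Massar inequality~\cite{GM}; see also~\cite{HJN}. His argument supplies the necessary conditions for variance compatibility in our noisy examples.

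Finally, our families are wiretap codes~\cite{CK}, built from syndrome decoding~\cite{SW} and privacy amplification~\cite{BBCM}. Their analysis requires an exponential tail bound for the information that an entangled measurement obtains about a product ensemble when side information arrives afterwards. Damg\aa rd et al.~\cite{DFRSS} proved a bound of this kind for measurements in randomly chosen bases. We need it for arbitrary full-rank ensembles, where the outcome may also be correlated with the side information. This is Lemma~\ref{lem:tail}, the main technical step.

\subsection{Contributions and Paper Organization}

We make three contributions: a theorem that removes adaptivity whenever a dominating measurement exists, an exponential separation whenever none exists, and explicit noise thresholds. Section~\ref{sec:setup} states them. Section~\ref{sec:criterion} develops the single-site criterion, and Section~\ref{sec:simulation} proves the first theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of the separation. Section~\ref{sec:examples} computes the thresholds, and Section~\ref{sec:discussion} lists open problems.

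\section{Problem Setup and Main Results}
\label{sec:setup}

\subsection{Measurement model and protocol classes}

A POVM $G$ consists of a finite measure $\mu$ on an outcome space and a measurable family of matrices $G_y\succeq0$ with $\int G_y\,d\mu=\id$. On a state $\rho$ the outcome has density $\Tr(G_y\rho)$. By absorbing $\Tr G_y$ into $\mu$, we may assume $\Tr G_y=1$ whenever convenient. For a real function $g$ write
\[
G[g]:=\int g(y)\,G_y\,d\mu(y).
\]
We call $g$ a \emph{statistic} of $G$ if $\Tr G[g^2]<\infty$. Its mean and second moment on $\rho$ are $\Tr(\rho\,G[g])$ and $\Tr(\rho\,G[g^2])$. Logarithms are natural.

Fix a site dimension $d$. An \emph{architecture} $\cA$ is a nonempty compact set of POVMs on $\bbC^d$ with a common finite outcome set. An \emph{$\cA$-measurement} of several sites measures each site once with a member of $\cA$. The next site and the next POVM may depend on a random seed and on all earlier outcomes. The seed is part of the record.

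A protocol receives $T$ copies of a state on $(\bbC^d)^{\otimes n}$. We consider three classes.
\begin{itemize}
\item An \emph{adaptive $\cA$-protocol} is any $\cA$-measurement of the $nT$ sites.
\item A \emph{non-adaptive global protocol} applies to each copy an arbitrary POVM on $(\bbC^d)^{\otimes n}$. The $T$ POVMs are chosen in advance, possibly at random.
\item A \emph{non-adaptive $\cA$-protocol} is the special case in which each of these POVMs is an $\cA$-measurement of $n$ sites.
\end{itemize}
Both non-adaptive classes allow feed-forward within a copy, which only strengthens our lower bounds. The adaptive protocols that we construct do not use it. They are \emph{two-round} protocols: one product setting is applied to a first batch of copies, and a second product setting, computed from the outcomes, is applied to the rest.

\subsection{Structured families and success criterion}

As in~\cite{Goldar1}, the unknown state belongs to a known family $\cF$. A protocol is \emph{$(\varepsilon,\eta)$-accurate over $\cF$} if its estimate $\widehat\rho$ satisfies
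\[
\bbP_\rho\big[\tfrac12\norm{\widehat\rho-\rho}_1>\varepsilon\big]\le\eta\qquad\text{for all }\rho\in\cF.
\]
We also consider mean squared error and the infidelity $1-\norm{\sqrt\rho\sqrt{\widehat\rho}}_1^2$.

\subsection{Variance compatibility}

\begin{definition}
A POVM $G$ \emph{dominates} a POVM $M$ if for every statistic $f$ of $M$ there is a statistic $g$ of $G$ with
\begin{equation}
G[g]=M[f],\qquad G[g^2]\preceq M[f^2].
\label{eq:dom}
\end{equation}
An architecture is \emph{variance compatible} if one POVM on $\bbC^d$ dominates all its members.
\end{definition}

Recall that $\cA$ is \emph{jointly measurable}, or compatible, if all its members are classical post-processings of one POVM $G$. In that case $g(y)=\bbE[f\mid y]$ satisfies \eqref{eq:dom} by Jensen's inequality. Joint measurability therefore implies variance compatibility.

\subsection{Main results}

The \emph{$G$-design} is the non-adaptive protocol that measures every site of every copy with $G$. The first theorem says that a dominating POVM makes adaptivity unnecessary.

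\begin{theorem}[A dominating measurement replaces adaptivity]
\label{thm:simulation}
Suppose that $G$ dominates every member of $\cA$. Fix $n$, $T$, and an adaptive $\cA$-protocol on $T$ copies.
\begin{enumerate}[label=(\roman*)]
\item For every $\bbR^k$-valued statistic $f$ of the protocol, the $G$-design on $T$ copies has a statistic $g$ such that, for all states $\rho$ and all $v\in\bbR^k$,
\[
\bbE_\rho\,g=\bbE_\rho f,\qquad \bbE_\rho\norm{g-v}_2^2\le\bbE_\rho\norm{f-v}_2^2 .
\]
\item If the protocol outputs a label $\theta(\rho)$ from a finite set with error probability at most $\eta$ for all $\rho\in\cF$, then the $G$-design on $T$ copies does so with error probability at most $4\eta$.
\item For every state estimator based on the protocol, the $G$-design on $T$ copies has one whose expected infidelity is at most twice as large on every state.
\item If the protocol is $(\varepsilon,1/20)$-accurate over $\cF$, then for every $\eta\in(0,1)$ the $G$-design is $(4\varepsilon,\eta)$-accurate over $\cF$ with $O\big(T(nT\log d+\log(1/\eta))\big)$ copies.
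\end{enumerate}
\end{theorem}

The second theorem is a converse in the strongest scaling regime.

\begin{theorem}[Exponential advantage without a dominating measurement]
\label{thm:separation}
Consider either of the following cases.
\begin{enumerate}[label=(\Alph*)]
\item No member of $\cA$ dominates all members of $\cA$. A \emph{competitor} is a non-adaptive $\cA$-protocol.
\item $\cA$ is not variance compatible. A \emph{competitor} is a non-adaptive global protocol.
\end{enumerate}
There are constants $c,C>0$, depending only on $\cA$, such that for every large $n$ there is a finite family $\cF_n$ of $n$-site states with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every member is fully separable and is a matrix product operator of bond dimension at most $n^C$.
\item For every $\eta\in(0,1/2)$, a two-round $\cA$-protocol identifies every member with probability at least $1-\eta$. It uses at most $C\log(1/\eta)$ copies and $\mathrm{poly}(n)$ arithmetic operations per copy.
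\item There is a prior on $\cF_n$ under which every competitor with $T$ copies satisfies
\[
\bbP\big[\tfrac12\norm{\widehat\rho-\rho}_1\le\tfrac13\big]\le\tfrac12+Te^{-cn}.
\]
In particular, a competitor that is $(1/3,1/3)$-accurate over $\cF_n$ needs $T\ge e^{cn}/6$.
\end{enumerate}
\end{theorem}

Together the two theorems classify all architectures.

\begin{corollary}[Classification]
\label{cor:classification}
Every architecture is of exactly one of three types.
\begin{enumerate}[label=\Roman*.]
\item Some member dominates all members. Repeating that setting replaces every adaptive protocol, in the sense of Theorem~\ref{thm:simulation}.
\item No member dominates all members, but $\cA$ is variance compatible. Adaptivity gives an exponential advantage over non-adaptive $\cA$-protocols, but one single-site POVM outside $\cA$ replaces every adaptive protocol.
\item $\cA$ is not variance compatible. Adaptivity gives an exponential advantage over all non-adaptive global protocols.
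\end{enumerate}
\end{corollary}

To state examples, define the measurement of a basis $(e_a)$ \emph{at visibility} $\lambda\in(0,1]$ by the effects $\lambda|e_a\rangle\langle e_a|+(1-\lambda)\id/d$. On a qubit this is readout error with probability $(1-\lambda)/2$.

\begin{corollary}[Concrete architectures]
\label{cor:examples}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item An architecture of projective measurements is of type III if and only if two of its projectors do not commute.
\item The Pauli architecture $\{X,Y,Z\}$ at visibility $\lambda$ is of type II for $\lambda\le1/\sqrt3$ and of type III for $\lambda>1/\sqrt3$.
\item Three coplanar spin measurements at angles of $120^\circ$ are of type III if and only if $\lambda>1/\sqrt2$. They are incompatible for all $\lambda>2/3$.
\item A set of $d+1$ mutually unbiased bases of $\bbC^d$ is of type III if and only if $\lambda>1/\sqrt{d+1}$.
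\item The set of all bases of $\bbC^d$ is of type III for $\lambda>1/\sqrt{d+1}$ and is variance compatible for $\lambda\le1/(\sqrt d+1)$.
\end{enumerate}
\end{corollary}

For comparison, the architecture in (v) is jointly measurable only for $\lambda\le\frac1{d-1}\sum_{k=2}^d\frac1k$~\cite{WJD,UMG}.

\paragraph{Informal summary.}
Domination can be applied one site at a time along an adaptive transcript, so it removes adaptivity with no loss. If domination fails, some bit stored on one site is read slightly better by a learner who knows its encoding before measuring than by one who is told afterwards. Coding over many sites turns this small difference into a bit that the first learner reads reliably and the second can hardly see. Each copy discloses a small part of the encoding, so only an adaptive learner knows it in time.

\section{Variance Compatibility and Intuition}
\label{sec:criterion}

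\subsection{Three forms of domination}

For $\rho\succ0$, not necessarily normalized, and Hermitian $\Delta$, define the Fisher information
\[
F_G(\rho,\Delta):=\int\frac{(\Tr G_y\Delta)^2}{\Tr G_y\rho}\,d\mu(y).
\]
For full-rank states $\chi_0,\chi_1$, let $I_G(\chi_0,\chi_1)$ be the mutual information between a uniform bit $U$ and the outcome of $G$ on $\chi_U$. Explicitly,
\begin{equation}
I_G(\chi_0,\chi_1)=\int\phi(\Tr G_y\chi_0,\Tr G_y\chi_1)\,d\mu,\qquad
\phi(a,b):=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}.
\label{eq:phi}
\end{equation}

\begin{lemma}[Equivalent forms]
\label{lem:equiv}
For POVMs $G$ and $M$ on the same finite-dimensional space, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $G$ dominates $M$.
\item $F_G(\rho,\Delta)\ge F_M(\rho,\Delta)$ for all $\rho\succ0$ and all Hermitian $\Delta$.
\item $I_G(\chi_0,\chi_1)\ge I_M(\chi_0,\chi_1)$ for all full-rank states $\chi_0,\chi_1$.
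\end{enumerate}
\end{lemma}

\begin{proof}
Normalize all effects to have trace one. Give the statistics of $G$ the inner product $\langle g,h\rangle_\rho=\Tr(\rho\,G[gh])$. The bounded function $s_\Delta(y)=\Tr(G_y\Delta)/\Tr(G_y\rho)$ satisfies
\[
\langle g,s_\Delta\rangle_\rho=\Tr(\Delta\,G[g]),\qquad \norm{s_\Delta}_\rho^2=F_G(\rho,\Delta).
\]
Hence $F_G(\rho,\Delta)=\max_g\{2\Tr(\Delta\,G[g])-\Tr(\rho\,G[g^2])\}$. The same formula holds for $M$, so (a) implies (b).

Assume (b). Fix a statistic $f$ of $M$, and put $O=M[f]$ and $S=M[f^2]$. For $\rho\succ0$, the Cauchy--Schwarz inequality gives
\[
(\Tr\Delta O)^2\le\Tr(\rho S)\,F_M(\rho,\Delta)\le\Tr(\rho S)\,\norm{s_\Delta}_\rho^2 .
\]
Thus $s_\Delta\mapsto\Tr\Delta O$ is a well-defined linear functional of squared norm at most $\Tr\rho S$. Its representing vector $g_\rho$ satisfies
\begin{equation}
G[g_\rho]=O,\qquad\Tr(\rho\,G[g_\rho^2])\le\Tr(\rho S).
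\label{eq:riesz}
\end{equation}
It remains to remove the dependence on $\rho$. Let
\[
\mathcal C=\{S':S'\succeq G[g^2]\text{ for some statistic }g\text{ with }G[g]=O\}.
\]
This set is nonempty, and it is convex because squaring is convex. It is also closed. Indeed, along a convergent sequence in $\mathcal C$ the functions $g$ are bounded in $L^2(\mu)$, so a subsequence converges weakly. The constraint $G[g]=O$ passes to the limit, and each map $g\mapsto\langle\psi|G[g^2]|\psi\rangle$ is weakly lower semicontinuous.

Suppose $S\notin\mathcal C$. Then some Hermitian $\rho$ satisfies $\Tr\rho S<\inf_{S'\in\mathcal C}\Tr\rho S'$. Since $\mathcal C$ is closed under adding positive matrices, $\rho\succeq0$. Since $\mathcal C$ consists of positive matrices, the strict inequality persists when a small positive multiple of $\id$ is added to $\rho$. This contradicts \eqref{eq:riesz}. So $S\in\mathcal C$, which is (a).

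For the equivalence of (b) and (c) we follow the classical argument~\cite{vanDijk,MP}. The function $h_G(\rho)=\int\Tr(G_y\rho)\log\Tr(G_y\rho)\,d\mu$ is smooth for $\rho\succ0$, and its second derivative along $\Delta$ is $F_G(\rho,\Delta)$. Also
\[
I_G(\chi_0,\chi_1)=\tfrac12h_G(\chi_0)+\tfrac12h_G(\chi_1)-h_G\big(\tfrac12(\chi_0+\chi_1)\big).
\]
So (c) says that $h_G-h_M$ is midpoint convex on full-rank states. This is equivalent to (b) for $\Tr\rho=1$ and $\Tr\Delta=0$. For such $\rho$ and $\Delta$, every POVM satisfies $F(t\rho,\Delta+a\rho)=(F(\rho,\Delta)+a^2)/t$ for $t>0$ and $a\in\bbR$, which gives the remaining cases of (b).
\end{proof}

\subsection{A finite witness}

If no dominating measurement exists, a single finite ensemble shows this for all candidates at once.

\begin{lemma}[Single-site information gap]
\label{lem:witness}
In either case of Theorem~\ref{thm:separation}, there are a finite set $\cJ$, a strictly positive distribution $\pi$ on $\cJ$, measurements $M_j\in\cA$, and full-rank states $\chi_{j,0},\chi_{j,1}$ such that
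\[
\Ipre:=\sum_j\pi_jI_{M_j}(\chi_{j,0},\chi_{j,1})\;>\;\Ipost:=\sup_G\sum_j\pi_jI_G(\chi_{j,0},\chi_{j,1}).
\]
The supremum is over $G\in\cA$ in case (A) and over all POVMs on $\bbC^d$ in case (B). Moreover, the states $\chi_{j,u}$ span the Hermitian matrices.
\end{lemma}

\begin{proof}
Consider case (A). By Lemma~\ref{lem:equiv}, for each $G\in\cA$ there is a pair of states on which $G$ fails to maximize the mutual information over $\cA$. For a fixed pair, this failure is an open condition on $G$. By compactness, finitely many pairs serve all $G\in\cA$. Let $M_j$ be a maximizer for the $j$th pair, and let $\pi$ be uniform. The continuous function $G\mapsto\sum_j\pi_jI_G(\chi_{j,0},\chi_{j,1})$ is everywhere less than $\Ipre$, so its maximum is too.

Consider case (B). Normalize $\Tr G_y=1$ and push $\mu$ forward under $y\mapsto G_y$. This preserves \eqref{eq:phi} and produces a measure $\nu$ on the set of density matrices with $\int\tau\,d\nu(\tau)=\id$. Conversely, each such $\nu$ is a POVM. These measures form a convex, weak-$*$ compact set, on which $I_\nu(\chi_0,\chi_1)$ is affine and continuous. By Lemma~\ref{lem:equiv}, the open sets $\{\nu:I_\nu(\chi_0,\chi_1)<I_M(\chi_0,\chi_1)\}$, with $M\in\cA$, cover it. Take a finite subcover, indexed by $j$. The vectors
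\[
\big(I_\nu(\chi_{j,0},\chi_{j,1})-I_{M_j}(\chi_{j,0},\chi_{j,1})\big)_j
\]
form a compact convex set disjoint from the nonnegative orthant. A strictly separating functional has nonnegative coefficients and a negative maximum on this set. Normalize it to obtain $\pi$, and discard indices of weight zero.

In both cases, finally add indices with $\chi_{j,0}=\chi_{j,1}$ and arbitrary $M_j$, choosing full-rank states that span the Hermitian matrices. Give the new indices total weight $1/2$. This halves both $\Ipre$ and $\Ipost$.
\end{proof}

\subsection{Why this helps adaptivity}

Think of $j$ as an instruction for reading the bit $u$ from $\chi_{j,u}$. With $m$ independent sites, a learner who has the instructions in advance obtains information $m\Ipre$. We will show that a learner who receives them afterwards obtains at most about $m\Ipost$, except with exponentially small probability. Now publish slightly more parity checks of the bits than the first learner needs to recover them all. The second learner is still left with uncertainty linear in $m$, so one further random parity is exponentially well hidden from it.

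\section{Non-Adaptive Upper Bound}
\label{sec:simulation}

\begin{lemma}[Domination of adaptive transcripts]
\label{lem:hybrid}
If $G$ dominates every member of $\cA$, then $G^{\otimes N}$ dominates every $\cA$-measurement $P$ of $N$ sites.
\end{lemma}

\begin{proof}
We verify condition (b) of Lemma~\ref{lem:equiv} for $\rho\succ0$ and $\Delta$ on $N$ sites. Since $F_P$ is an average over the seed, we may fix the seed. Let $P_k$ perform the first $k$ steps of $P$ and measure all remaining sites with $G$. Then $P_0=G^{\otimes N}$ and $P_N=P$.

Fix the outcomes of the first $k-1$ steps. They determine the next site $i$ and the next measurement $M\in\cA$. Both $P_k$ and $P_{k-1}$ apply $G$ to the other $N-k$ unmeasured sites. Fix those outcomes as well, and let $E$ be the resulting product effect on all sites except $i$. We may assume $E\ne0$. Put
\[
\rho'=\Tr_{-i}[(E\otimes\id)\rho]\succ0,\qquad\Delta'=\Tr_{-i}[(E\otimes\id)\Delta].
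\]
The fixed outcomes contribute $F_M(\rho',\Delta')$ to $F_{P_k}(\rho,\Delta)$ and $F_G(\rho',\Delta')$ to $F_{P_{k-1}}(\rho,\Delta)$. The second quantity is at least the first by Lemma~\ref{lem:equiv}. Integrating over the fixed outcomes gives $F_{P_k}\le F_{P_{k-1}}$, and hence $F_P\le F_{G^{\otimes N}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
(i) Apply Lemma~\ref{lem:hybrid} with $N=nT$ to each coordinate of $f$, and evaluate \eqref{eq:dom} on $\rho^{\otimes T}$. Each coordinate of $g$ has the same mean as that of $f$ and no larger second moment.

(ii) Let $f$ be the standard basis vector indexed by the output label. Then $\bbE_\rho\norm{f-e_{\theta(\rho)}}_2^2\le2\eta$, and the same holds for $g$. Output the label of a basis vector nearest to $g$. An error requires $\norm{g-e_{\theta(\rho)}}_2^2\ge1/2$, which has probability at most $4\eta$.

(iii) Let $a(\rho,\sigma)=\Tr\sqrt\rho\sqrt\sigma$. Then
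\begin{equation}
a(\rho,\sigma)^2\le\norm{\sqrt\rho\sqrt\sigma}_1^2\le a(\rho,\sigma).
\label{eq:affinity}
\end{equation}
The second inequality is H\"older's inequality with exponents $4,2,4$, applied to the product $\rho^{1/4}(\rho^{1/4}\sigma^{1/4})\sigma^{1/4}$. Apply (i) to $f=\sqrt{\widehat\rho}$ in the Euclidean space of Hermitian matrices. Let $X$ be the projection of $g$ onto the convex set $\{X\succeq0:\norm X_2\le1\}$, which contains $\sqrt\rho$. Then
\[
\bbE\norm{X-\sqrt\rho}_2^2\le\bbE\norm{\sqrt{\widehat\rho}-\sqrt\rho}_2^2=2\,\bbE[1-a(\rho,\widehat\rho)].
\]
By \eqref{eq:affinity}, the right side is at most twice the expected infidelity of $\widehat\rho$. Output $\widetilde\rho=X^2/\Tr X^2$. Its infidelity is at most $1-a(\rho,\widetilde\rho)^2$. This is the squared distance from $\sqrt\rho$ to the line spanned by $X$, so it is at most $\norm{X-\sqrt\rho}_2^2$. If $X=0$, the last quantity equals one and any output will do.

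(iv) Let $\mathcal N\subseteq\cF$ have pairwise trace distances greater than $2\varepsilon$. The protocol discriminates its members, so there are effects $\Pi_\sigma$ with $\sum_\sigma\Pi_\sigma\preceq\id$ and $\Tr\Pi_\sigma\ge\Tr(\Pi_\sigma\sigma^{\otimes T})\ge19/20$. Hence $|\mathcal N|\le2d^{nT}$. Take $\mathcal N$ maximal, so that each $\rho\in\cF$ is within $2\varepsilon$ of a member.

For $\sigma\in\mathcal N$, let $f_\sigma$ be the indicator that $\widehat\rho$ is within $3\varepsilon$ of $\sigma$. With probability at least $19/20$, it equals $1$ if $\rho$ is within $2\varepsilon$ of $\sigma$, and it equals $0$ if $\rho$ is farther than $4\varepsilon$ from $\sigma$. In both situations, (i) and Markov's inequality put $g_\sigma$ on the correct side of $1/2$ with probability at least $4/5$. Run the $G$-design on $O(\log(2|\mathcal N|/\eta))$ batches of $T$ copies, and output any $\sigma$ with $g_\sigma>1/2$ in most batches. Hoeffding's inequality and a union bound over $\mathcal N$ complete the proof.
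\end{proof}

\section{Adaptive Upper Bound}
\label{sec:upper}

We now construct the family of Theorem~\ref{thm:separation}. Fix a witness from Lemma~\ref{lem:witness}. All constants below depend only on this witness, and $n$ is large. Write $z=(j,u)$ and $p(z)=\pi_j/2$. For a string $z=(j,u)$ of such pairs, let $\chi_z=\chi_{j,u}=\bigotimes_i\chi_{z_i}$. Set
\[
\gamma:=(\Ipre-\Ipost)/4 .
\]
Since the states have full rank, there is $\kappa>0$ with
\begin{equation}
\chi_z\preceq e^\kappa\chi_{z'}\qquad\text{for all single-site labels }z,z'.
\label{eq:kappa}
\end{equation}
The $n$ sites are divided into $m$ signal sites and $r=n-m$ marker sites, where
\[
L=\lceil C_0\log n\rceil,\qquad m=L\lfloor(1-\delta)n/L\rfloor .
\]
The constant $C_0$ is chosen in Lemma~\ref{lem:syndrome}. The constant $\delta\in(0,1/4]$ is fixed in \eqref{eq:delta}. For large $n$ we have $m\ge n/2$ and $\delta n\le r\le2\delta n$.

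\subsection{The signal register}

Let $Z_i=(J_i,U_i)$, $1\le i\le m$, be independent with law $p$. Thus $U$ is uniform on $\bbF_2^m$ and independent of $J$. The \emph{matched measurement} applies $M_{J_i}$ to site $i$ of $\chi_Z$.

\begin{lemma}[Syndrome decoding]
\label{lem:syndrome}
For a suitable $C_0$, there is a binary matrix $\Gamma$ with $m$ columns, block diagonal with $m/L$ equal blocks of size $\ell\times L$, such that $\ell<L$ and
\begin{equation}
2^{\ell m/L}\le2^me^{-m(\Ipre-2\gamma)}.
\label{eq:syndromes}
\end{equation}
Given $J$, $\Gamma U$, and the outcomes of the matched measurement, a decoder using $\mathrm{poly}(n)$ operations recovers $U$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
This is the Slepian--Wolf argument~\cite{SW}. Let $Y_i$ be the outcome at site $i$, and put $h=H(U_i\mid J_i,Y_i)=\log2-\Ipre$. Take $\ell=\lceil L(h+\gamma)/\log2\rceil$. For large $L$ this gives \eqref{eq:syndromes}, and then $\ell<L$ because $\Ipre\ge4\gamma$.

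Within one block, list the strings $u\in\bbF_2^L$ whose posterior probability given $(J,Y)$ is at least $e^{-L(h+\gamma/2)}$. The list has at most $e^{L(h+\gamma/2)}$ entries. The variables $-\log\bbP(U_i\mid J_i,Y_i)$ are independent and bounded, with mean $h$. By Hoeffding's inequality, the list contains the true string except with probability $e^{-\Omega(L)}$. For a uniformly random $\ell\times L$ matrix, some other entry has the same syndrome as the true string with probability at most $2^{-\ell}e^{L(h+\gamma/2)}\le e^{-\gamma L/2}$.

Some fixed matrix therefore has block error $e^{-\Omega(L)}$, which is at most $n^{-2}$ for large $C_0$. There are at most $n$ blocks, and each is decoded by examining $2^L=\mathrm{poly}(n)$ strings.
\end{proof}

Let $V$ be uniform on $\bbF_2^m$ and independent of $Z$. Define the \emph{key} $K=(J,\Gamma U,V)$. A value $k=(j,s,v)$ of positive probability is \emph{good} if $v$ is outside the row space of $\Gamma$ and the decoder's error probability, conditional on $K=k$, is at most $1/100$. Since $\Gamma$ has rank at most $m-m/L$, Markov's inequality gives
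\begin{equation}
\bbP[K\text{ is good}]\ge1-2^{-m/L}-100/n\ge\tfrac12 .
\label{eq:good}
\end{equation}
For a good key and a bit $b$, define the signal state
\begin{equation}
\omega_{k,b}:=\text{the uniform average of }\chi_{j,u}\text{ over }\{u:\Gamma u=s,\ v\cdot u=b\}.
\label{eq:signal}
\end{equation}
Conditional on a good key, the bit $V\cdot U$ is uniform. Hence the matched measurement and the decoder recover $b$ from one copy of $\omega_{k,b}$ with error at most $1/50$, for each $b$. In particular,
\begin{equation}
\tfrac12\norm{\omega_{k,0}-\omega_{k,1}}_1\ge\tfrac{24}{25}.
\label{eq:far}
\end{equation}

\subsection{The marker register}

A global measurement could read a key stored in the marker and use it on the signal of the same copy. We therefore store only a small piece of the key in each copy.

Since $\Ipre>0$, there is $j_*$ for which $M_{j_*}$ has different outcome laws on $\chi_{j_*,0}$ and $\chi_{j_*,1}$. For $x\in\{0,1\}^r$ put $\zeta_x=\bigotimes_i\chi_{j_*,x_i}$. There are binary codes of constant rate that correct a constant fraction of errors in polynomial time~\cite{Justesen}. Repeat each code bit a constant number of times, so that its error probability under $M_{j_*}$ is less than half that fraction. With padding, this gives an encoding $\mathrm{enc}$ of $\Omega(r)$ bits into $\{0,1\}^r$. By Hoeffding's inequality, every message $t$ is decoded from $M_{j_*}^{\otimes r}$ applied to $\zeta_{\mathrm{enc}(t)}$ with error $e^{-\Omega(r)}$.

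A key has $O(n)$ bits, and $r\ge\delta n$. We can therefore cut each key into a constant number $R$ of pieces $k^{(1)},\dots,k^{(R)}$ so that each pair $(i,k^{(i)})$ fits into one message. Define
\begin{equation}
\tau_k:=\frac1R\sum_{i=1}^R\zeta_{\mathrm{enc}(i,k^{(i)})},\qquad
\cF_n:=\big\{\rho_{k,b}=\tau_k\otimes\omega_{k,b}:k\text{ good},\ b\in\{0,1\}\big\}.
\label{eq:family}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:separation}, statements (i) and (ii)]
Each $\rho_{k,b}$ is a mixture of product states. The constraints in \eqref{eq:signal} can be checked from left to right with $\ell+1$ bits of memory: the partial syndrome of the current block and the partial sum of $v\cdot u$. Using this memory as the bond index writes $\omega_{k,b}$ as a matrix product operator of bond dimension $2^{\ell+1}=\mathrm{poly}(n)$. The marker has bond dimension at most $R$. This proves (i).

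In the first round, measure every site of $T_1$ copies with $M_{j_*}$ and decode the markers. For large $n$, a copy yields any given correct pair $(i,k^{(i)})$ with probability at least $3/(4R)$. It yields anything other than a correct pair with probability at most $1/(4R)$. Keep the pairs that occur more than $T_1/(2R)$ times. For $T_1=O(R^2\log(R/\eta))$, Hoeffding's inequality shows that these are exactly the correct pairs, except with probability $\eta/2$. This determines $k$.

In the second round, apply the matched measurement to $O(\log(1/\eta))$ copies, decode $b$ from each, and take the majority. If $k$ is correct, this fails with probability at most $\eta/2$. Since $R$ is constant, (ii) follows.
\end{proof}

\section{Non-Adaptive Lower Bound}
\label{sec:lower}

Call a POVM on the signal sites \emph{admissible} if it is an $\cA$-measurement in case (A); in case (B), every POVM is admissible. The proof has three steps. We bound the information that an admissible POVM obtains about $U$, deduce that it cannot see $b$, and then account for the marker.

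\begin{lemma}[Exponential tail for the information density]
\label{lem:tail}
There is $c_1>0$ with the following property. For every $m$, if $Y$ is the outcome of an admissible POVM $E$ on $\chi_Z$, then
\[
\bbP\Big[\bbP(U\mid J,Y)>2^{-m}e^{m(\Ipost+\gamma)}\Big]\le2e^{-c_1m}.
\]
\end{lemma}

\begin{proof}
For a nonzero matrix $A\succeq0$ on $m$ sites, define
\[
\iota_A(j,u):=\log\frac{\Tr A\chi_{j,u}}{2^{-m}\sum_{u'}\Tr A\chi_{j,u'}}.
\]
By Bayes' rule, the event in question is $\iota_{E_Y}(Z)>m(\Ipost+\gamma)$.

In case (A), every effect is a tensor product, so $\iota_{E_Y}(Z)$ is a sum of one term per measurement step. By \eqref{eq:kappa}, each term lies in $[-\kappa,\kappa]$. Condition on the seed and on the labels and outcomes of the sites already measured. The label of the next site still has law $p$, and the next POVM is a fixed $G\in\cA$. The next term therefore has conditional mean $\sum_j\pi_jI_G(\chi_{j,0},\chi_{j,1})\le\Ipost$. The Azuma--Hoeffding inequality proves the claim.

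The rest of the proof treats case (B), where the effects may be entangled.

\emph{Step 1: a single-site inequality for individual effects.}
For $A\succeq0$ on $\bbC^d$, put $\varphi(A)=\sum_j\pi_j\phi(\Tr A\chi_{j,0},\Tr A\chi_{j,1})$, with $\varphi(0)=0$. Then $0\le\varphi(A)\le(\log2)\Tr A$. Let $\Phi(S)$ be the supremum of $\sum_k\varphi(A_k)$ over finite decompositions $S=\sum_kA_k$ with $A_k\succeq0$. On the positive cone, $\Phi$ is finite, superadditive, and positively homogeneous, hence concave. Also $\Phi(\id)\le\Ipost$.

Let $W$ be a supergradient of $\Phi$ at the interior point $\id$, so that $\Phi(S)\le\Phi(\id)+\Tr W(S-\id)$. Taking $S=0$ and $S=2\id$ shows that $\Tr W=\Phi(\id)$. Therefore $\varphi(A)\le\Tr WA$ for all $A\succeq0$. Since the states $\chi_z$ span the Hermitian matrices, there is a real function $w$ with
\begin{equation}
W=\sum_zp(z)w(z)\chi_z,\qquad\text{and hence}\qquad\bbE_p\,w=\Tr W\le\Ipost.
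\label{eq:w}
\end{equation}
For a distribution $q$ of one label $(J,U)$, define
\[
\Psi(q):=\log2-H_q(U\mid J)-\bbE_q\,w .
\]
For nonzero $A\succeq0$, let $q_A(z)=p(z)\Tr(A\chi_z)/N_A$, where $N_A$ is the normalizing constant. Substitution gives
\begin{equation}
\Psi(q_A)=\frac{\varphi(A)-\Tr WA}{N_A}\le0 .
\label{eq:single}
\end{equation}

\emph{Step 2: tilting the posterior.}
Fix a nonzero $A\succeq0$ on $m$ sites, and put
\[
\xi_A(z):=\iota_A(z)-\sum_{i=1}^mw(z_i).
\]
By \eqref{eq:kappa}, changing one coordinate of $z$ changes the numerator and the denominator in $\iota_A$ by a factor of at most $e^\kappa$ each. It thus changes $\xi_A$ by at most $\Lambda:=2\kappa+2\max|w|$. For $t\in[0,1]$, define the distribution
\[
Q_t(z)\;\propto\;p^{\otimes m}(z)\,\Tr(A\chi_z)\,e^{t\xi_A(z)}.
\]
We claim that there is $C_1>0$, independent of $m$, $A$, and $t$, such that
\begin{equation}
\bbE_{Q_t}\,\xi_A\le C_1mt .
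\label{eq:tilted}
\end{equation}

For each $j$, the function $u\mapsto2^{-m}e^{\iota_A(j,u)}$ is a probability distribution. Nonnegativity of relative entropy gives the first inequality below. The chain rule and the fact that conditioning reduces entropy give the second:
\[
\bbE_{Q_t}\,\iota_A\le m\log2-H_{Q_t}(U\mid J)\le\sum_{i=1}^m\big(\log2-H_{Q_t}(U_i\mid J_i,Z_{-i})\big).
\]
Here $Z_{-i}$ denotes all labels except the $i$th. Subtracting the terms $w(Z_i)$ yields
\begin{equation}
\bbE_{Q_t}\,\xi_A\le\sum_{i=1}^m\bbE_{Q_t}\,\Psi\big(Q_t(Z_i=\cdot\mid Z_{-i})\big).
\label{eq:local}
\end{equation}

Fix $i$ and $z_{-i}$, and let $q$ be this conditional law. The single-site matrix $A'=\Tr_{-i}[A(\id\otimes\chi_{z_{-i}})]$ is positive and nonzero, and $q(z_i)\propto q_{A'}(z_i)e^{t\xi_A(z)}$. So every ratio $q(z_i)/q_{A'}(z_i)$ lies in $[e^{-t\Lambda},e^{t\Lambda}]$, and
\[
\norm{q-q_{A'}}_1\le e^{t\Lambda}-1\le te^\Lambda.
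\]
All entries of both distributions are at least $e^{-\kappa-\Lambda}\min p$. On the compact convex set of distributions with this property, $\Psi$ is smooth and hence Lipschitz. With \eqref{eq:single}, this gives $\Psi(q)\le C_1t$. Substituting into \eqref{eq:local} proves \eqref{eq:tilted}.

\emph{Step 3: the tail bound.}
The left side of \eqref{eq:tilted} is the derivative in $t$ of $\log\bbE_{Q_0}e^{t\xi_A}$. Integrating gives $\bbE_{Q_0}e^{t\xi_A}\le e^{C_1mt^2/2}$. With $t=\min\{1,\gamma/(2C_1)\}$, Markov's inequality gives
\[
Q_0[\xi_A>m\gamma/2]\le e^{-mt\gamma/4}.
\]
For $A=E_y$, the distribution $Q_0$ is the posterior of $Z$ given $Y=y$. Averaging over $y$ shows that $\xi_{E_Y}(Z)\le m\gamma/2$ except with probability $e^{-mt\gamma/4}$. Unconditionally, the labels $Z_i$ are independent. By \eqref{eq:w} and Hoeffding's inequality, $\sum_iw(Z_i)\le m(\Ipost+\gamma/2)$ except with probability $e^{-\Omega(m)}$. Adding the two bounds proves the lemma.
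\end{proof}

Let $\Pi$ be the law of the key $K$ conditioned on being good.

\begin{lemma}[The signal bit is hidden]
\label{lem:hidden}
Let $c_2=\min\{c_1,\gamma/2\}$. Every admissible POVM $E$ satisfies
\[
\bbE_{k\sim\Pi}\int\big|\Tr E_y(\omega_{k,0}-\omega_{k,1})\big|\,d\mu(y)\le12e^{-c_2m}.
\]
\end{lemma}

\begin{proof}
Let $P(j,u,y)$ be the joint density of $(J,U,Y)$, and define
\[
D:=\bbE_V\sum_{j,s}\int\Big|\sum_{u:\Gamma u=s}(-1)^{V\cdot u}P(j,u,y)\Big|\,d\mu(y).
\]
If $k=(j,s,V)$ is good, the inner sum equals $\frac12\bbP[J=j,\Gamma U=s]\Tr E_y(\omega_{k,0}-\omega_{k,1})$. By \eqref{eq:good}, the quantity to be bounded is at most $4D$.

Put $p_*=2^{-m}e^{m(\Ipost+\gamma)}$. Write $P=P'+P''$, where $P'$ is the restriction of $P$ to the triples with $P(u\mid j,y)\le p_*$. By Lemma~\ref{lem:tail}, $P''$ contributes at most $2e^{-c_1m}$ to $D$. For $P'$, orthogonality of the characters $(-1)^{V\cdot u}$ and the Cauchy--Schwarz inequality give, for each $(j,y)$,
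\begin{align*}
\sum_s\bbE_V\Big|\sum_{u:\Gamma u=s}(-1)^{V\cdot u}P'(j,u,y)\Big|
&\le\sum_s\Big(\sum_{u:\Gamma u=s}P'(j,u,y)^2\Big)^{1/2}\\
&\le\Big(2^{\ell m/L}\sum_uP'(j,u,y)^2\Big)^{1/2}
\le\big(2^{\ell m/L}p_*\big)^{1/2}P(j,y).
\end{align*}
By \eqref{eq:syndromes} and the definition of $\gamma$, we have $2^{\ell m/L}p_*\le e^{-\gamma m}$. Hence $D\le2e^{-c_1m}+e^{-\gamma m/2}$.
\end{proof}

The constant $c_2$ does not depend on $\delta$, so we may now fix
\begin{equation}
\delta:=\min\{1/4,\ c_2/8\}.
\label{eq:delta}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:separation}, statement (iii)]
The prior draws $k$ from $\Pi$ and $b$ uniformly. Fix the competitor's random choice of measurements, and let $E$ be the POVM applied to one copy. For $x\in\{0,1\}^r$, the effects
\[
E^x_y:=\Tr_{\mathrm{marker}}[E_y(\zeta_x\otimes\id)]
\]
form a POVM on the signal sites that does not depend on $k$. It is admissible. In case (A) this holds because the outcomes on the fixed product state $\zeta_x$ can be generated from the seed, and discarding part of the record cannot increase the left side of Lemma~\ref{lem:hidden}.

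Each $\tau_k$ is a mixture of the states $\zeta_x$. Bounding every mixture weight by one gives
\begin{align*}
\bbE_k\int\big|\Tr E_y(\rho_{k,0}-\rho_{k,1})\big|\,d\mu
&\le\sum_{x\in\{0,1\}^r}\bbE_k\int\big|\Tr E^x_y(\omega_{k,0}-\omega_{k,1})\big|\,d\mu\\
&\le12\cdot2^re^{-c_2m}\le12e^{-c_2n/4}.
\end{align*}
The last step uses $r\le2\delta n$ and $m\ge n/2$. For $c=c_2/5$ and large $n$, the bound is at most $e^{-cn}$.

Given $(k,b)$, the $T$ outcomes are independent. Total variation distance is subadditive over products. The distance between the transcript laws for $b=0$ and $b=1$, averaged over $k$, is therefore at most $Te^{-cn}$. So even an observer who is told $k$ after the measurements guesses $b$ with probability at most $\frac12+Te^{-cn}$. By \eqref{eq:far}, the key together with an estimate within trace distance $1/3$ determines $b$. This proves (iii).
\end{proof}

\section{Illustration: Noise Thresholds}
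\label{sec:examples}

We now evaluate the criterion. If $g$ matches $f$ as in \eqref{eq:dom}, then $\alpha g+\beta$ matches $\alpha f+\beta$ for all real $\alpha,\beta$. It is therefore enough to check statistics up to affine changes.

For a vector $a$ in the unit ball of $\bbR^3$, let $M^a$ be the qubit measurement with effects $(\id\pm a\cdot\sigma)/2$.

\begin{lemma}[Unbiased binary qubit measurements]
\label{lem:qubit}
Let $S$ be a nonempty compact subset of the unit ball, and let $\cA=\{M^a:a\in S\}$. Then $\cA$ is of type I if and only if $S$ lies on a line through the origin. It is variance compatible if and only if there is a real symmetric matrix $Q$ with
\[
\Tr Q\le1,\qquad Q\succeq aa^{\mathsf T}\quad\text{for all }a\in S.
\]
\end{lemma}

\begin{proof}
Take $\rho=\id/2$ and $\Delta=x\cdot\sigma/2$. Then $F_{M^a}(\rho,\Delta)=(a\cdot x)^2$. So $M^{a'}$ can dominate $M^a$ only if $a$ is a multiple of $a'$. Conversely, if $S$ lies on a line, every member is a post-processing of one with longest vector.

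Write a general POVM as $G_y=(\id+v_y\cdot\sigma)/2$, where $|v_y|\le1$ and $\mu$ has total mass $2$. Then $F_G(\rho,\Delta)=x^{\mathsf T}Qx$ with $Q=\frac12\int v_yv_y^{\mathsf T}d\mu$, and $\Tr Q\le1$. By Lemma~\ref{lem:equiv}, the stated condition is necessary.

For sufficiency, enlarge $Q$ so that $\Tr Q=1$, and write $Q=\sum_iq_ie_ie_i^{\mathsf T}$ with orthonormal $e_i$ and $q_i>0$. The condition $Q\succeq aa^{\mathsf T}$ implies that $a$ lies in the span of the $e_i$ and that $\sum_i(a\cdot e_i)^2/q_i\le1$. Let $G$ choose $i$ with probability $q_i$ and measure $e_i\cdot\sigma$, with outcome $s=\pm1$. The statistic $g(i,s)=s(a\cdot e_i)/q_i$ has $G[g]=a\cdot\sigma$ and $G[g^2]\preceq\id$. It thus matches the $\pm1$ outcome of $M^a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) Commuting projective measurements are jointly measurable. Conversely, suppose $G$ dominates the architecture, and let $P$ be one of its projectors. There is $g$ with $G[g]=P$ and $G[g^2]\preceq P$. Then
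\[
\int(g(y)\id-P)\,G_y\,(g(y)\id-P)\,d\mu=G[g^2]-P\preceq0 .
\]
The integrand is positive semidefinite, so $G_yP=g(y)G_y$ almost everywhere. For two projectors this gives $G_y(PP'-P'P)=0$ almost everywhere. Integrating shows that they commute.

(ii) Apply Lemma~\ref{lem:qubit}. Every diagonal entry of $Q$ must be at least $\lambda^2$, and $\lambda^2$ times the identity is feasible. The least trace is $3\lambda^2$.

(iii) Let $a_1,a_2,a_3$ be the unit directions. The matrix $\sum_ka_ka_k^{\mathsf T}$ is $3/2$ times the projector onto their plane. Summing $a_k^{\mathsf T}Qa_k\ge\lambda^2$ gives $\Tr Q\ge2\lambda^2$, which is attained by $\lambda^2$ times that projector. The incompatibility claim is known~\cite{LSW}, and its proof is short. A joint POVM $(G_s)_{s\in\{\pm1\}^3}$ would satisfy $\sum_ss_kG_s=\lambda a_k\cdot\sigma$. Since $|\sum_ks_ka_k|\le2$,
\[
6\lambda=\sum_s\Tr\Big(G_s\sum_ks_k\,a_k\cdot\sigma\Big)\le4 .
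\]

(iv) and (v), necessity. In both architectures there is an orthonormal basis $\Delta_1,\dots,\Delta_{d^2-1}$ of the traceless Hermitian matrices in which each $\Delta_k$ is diagonal in an available basis. Measuring that basis gives Fisher information $d\lambda^2$ at $(\id/d,\Delta_k)$. On the other hand, every POVM with $\Tr G_y=1$ satisfies the Gill--Massar bound
\[
\sum_kF_G(\id/d,\Delta_k)=d\int\big(\Tr G_y^2-1/d\big)\,d\mu\le d(d-1).
\]
Variance compatibility therefore forces $\lambda^2\le1/(d+1)$.

(iv) and (v), sufficiency. Let $M$ be a basis measured at visibility $\lambda$, and let $\sum_af(a)=0$. Then $O=M[f]$ is traceless and diagonal in that basis, and
\[
M[f^2]=\lambda^{-2}N_\lambda,\qquad N_x:=xO^2+(1-x)\frac{\Tr O^2}{d}\,\id .
\]
Let $G$ be the uniform POVM on pure states, and let $g(\psi)=(d+1)\langle\psi|O|\psi\rangle$. The second and third Haar moments give, as in~\cite{HKP},
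\[
G[g]=O,\qquad G[g^2]=\frac{d+1}{d+2}\big(2O^2+\Tr(O^2)\,\id\big)=(d+1)N_{2/(d+2)} .
\]
If $\lambda\le1/(\sqrt d+1)$, then $1/\lambda\ge2$ and $(1-\lambda)/(d\lambda^2)\ge1$, so $G[g^2]\preceq M[f^2]$. This proves (v).

For (iv), let $G'$ measure one of the $d+1$ bases without noise, chosen uniformly. Let $g'$ be $d+1$ times the observed eigenvalue of $O$ if the chosen basis is that of $M$, and zero otherwise. Then $G'[g']=O$ and $G'[g'^2]=(d+1)N_1$. Choosing between $G$ and $G'$ with a recorded coin realizes $(d+1)N_x$ for any $x\in[2/(d+2),1]$, with a bias that does not depend on $O$ or $M$. This interval contains $x=1/\sqrt{d+1}$, which gives equality in \eqref{eq:dom} at $\lambda=1/\sqrt{d+1}$. Lower visibilities are post-processings of this one, and domination is transitive.
\end{proof}

In experimental terms, a Pauli device with readout error below $(1-1/\sqrt3)/2\approx21.1\%$ per qubit can, with one update of its settings, exponentially outperform every noiseless non-adaptive single-copy apparatus. At any readout error below $50\%$, it can exponentially outperform its own non-adaptive use.

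\section{Discussion and Future Directions}
\label{sec:discussion}

Whether a local device admits an exponential adaptive advantage is a property of one site. No regularization over many sites is needed, although the competitor may use entangled measurements. The classification confirms the conclusion of~\cite{Goldar2} that incompatibility is required against global competitors, and it identifies how much is required. A competitor does not have to reproduce the outcome distributions of the available measurements. It only has to reproduce their means with no extra variance.

The families in Theorem~\ref{thm:separation} are designed for the separation. They show what a device can do, and they do not show that a given physical family benefits from adaptivity. The constants are not optimized and deteriorate as the information gap $\Ipre-\Ipost$ closes.

Three questions remain open. The first is the best exponent $c$ for a given architecture, for example as a function of the Pauli visibility. The second is whether the polynomial bond dimension of our families is necessary under noise. The third is whether the quadratic dependence on $T$ in Theorem~\ref{thm:simulation}(iv) can be made linear, as it is for mean squared error, infidelity, and identification.

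\end{document}
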